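# A Short Proof of the Oracle Property for Nonconvex Penalties Combined with Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Wang (2014) stated two oracle theorems for least squares with a nonconvex penalty and a ridge penalty: with probability tending to one, the oracle ridge estimator is a local minimizer, and also the global minimizer. We give a short, self-contained proof of the local theorem at full strength, with a strict minimum and without a logarithmic factor in the hypotheses. The global theorem is false as stated, and we give two counterexamples. We prove a corrected version from two scalar inequalities and extend it to exponentially many covariates.

**Keywords** global minimizer; high dimension; nonconvex penalties; oracle ridge estimator; sparse eigenvalue.

**MR(2010) Subject Classification** 62F12; 62J05; 62J07

## 1. Introduction

Regression with many correlated covariates calls for both selection and stabilization. The smoothly clipped absolute deviation (SCAD) penalty [1] and the minimax concave penalty (MCP) [2] select variables without shrinking large coefficients. A ridge term stabilizes the fit, as in the elastic net [3]. Wang and Wang [4] combined the two in their NPR estimator and compared it with ridge regression on the true support, the oracle ridge estimator. We call their Theorem 2.2 the *local theorem* and their Theorem 2.3 the *global theorem*.

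Several related results are known. Kim, Choi and Oh [5] treated the SCAD without a ridge term, proving local optimality in high dimensions and global optimality for $p_n\le n$. Huang et al. [6,7] studied the MCP with a quadratic penalty, using convexity or a sparse Riesz condition. Kim and Kwon [8] and Zhang and Zhang [9] gave general conditions for uniqueness and global optimality. Soubies, Blanc-Féraud and Aubert [10] showed that one particular MCP is an exact relaxation of subset selection. For that penalty, Carlsson, Gerosa and Olsson [11] obtained global optimality of the oracle from a lower sparse eigenvalue, a signal condition and a bound on the Euclidean norm of the noise.

In this paper we reduce the local theorem to one identity and one observation, namely that ridge regression is a contraction. These replace the Karush–Kuhn–Tucker argument and the four separate matrix estimates of [4]. We check the same coordinatewise inequalities as [4–7], since they are essentially necessary. The tail bound that [4] imports from [12] is replaced by a stronger one, proved in a few lines. None of our proofs relies on a cited result.

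The global theorem cannot be proved as stated, because it fails for every penalty in the class. We identify what is missing and prove a corrected statement from the same identity. The four classes of indices and the additional convergence rate used in [4] are not needed.

Section 2 contains the proofs, Section 3 the counterexamples, and Section 4 a brief discussion.

## 2. Theoretical properties

Let $Y=\mathbf X\beta_0+\varepsilon$, where the deterministic $n\times p_n$ matrix $\mathbf X$ has centered columns $X_j$ with $\|X_j\|^2=n$. Centering $Y$ would only add a constant to the objective below. Let $S\ne\emptyset$ be the support of $\beta_0$, and put $k_n=|S|$ and $b_n=\min_{j\in S}|\beta_{0j}|$. Write $\mathbf X_1$ and $\beta_{10}$ for the restrictions of $\mathbf X$ and $\beta_0$ to $S$. Set $\Sigma=\mathbf X^T\mathbf X/n$ and $\Sigma_{11}=\mathbf X_1^T\mathbf X_1/n$.

For $\lambda_1>0$ and $\lambda_2\ge0$, the NPR estimator minimizes

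$$Q_n(\beta)=L(\beta)+\sum_{j=1}^{p_n}p_{\lambda_1}(|\beta_j|),\qquad L(\beta)=\frac1{2n}\|Y-\mathbf X\beta\|^2+\frac{\lambda_2}2\|\beta\|^2. \tag{2.1}$$

The penalty $p_\lambda(t)=\int_0^tp'_\lambda(x)\,dx$ has the following properties, for a fixed $a>0$.

(a) $p'_\lambda$ is continuous, nonnegative and nonincreasing on $(0,\infty)$.

(b) $p'_\lambda(0+)=\lambda$, and $p'_\lambda(t)\ge\lambda-t/a$ on $(0,a\lambda)$.

(c) $p_\lambda$ is constant on $[a\lambda,\infty)$.

In [4], (c) is printed as $p_\lambda(t)=O(\lambda^2)$ for $t\ge a\lambda$, but both proofs there use constancy. Boundedness alone would not suffice: if $p'_\lambda>0$ everywhere, a nonzero oracle ridge estimator is not even stationary.

With $P=p_{\lambda_1}(a\lambda_1)$, integration gives

$$p_{\lambda_1}(t)\ge\lambda_1t-\frac{t^2}{2a}\quad(t\ge0),\qquad \frac{a\lambda_1^2}2\le P\le a\lambda_1^2. \tag{2.2}$$

The oracle ridge estimator $\theta$ minimizes $L$ among vectors supported in $S$. For $j\notin S$ let $z_j=X_j^T(Y-\mathbf X\theta)/n$. The $j$-th partial derivative of $L$ at $\theta$ is $0$ for $j\in S$ and $-z_j$ otherwise. Since $L$ is quadratic,

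$$\begin{aligned}Q_n(\theta+h)-Q_n(\theta)={}&\frac12h^T(\Sigma+\lambda_2\mathbf I)h+\sum_{j\in S}\big[p_{\lambda_1}(|\theta_j+h_j|)-p_{\lambda_1}(|\theta_j|)\big]\\&+\sum_{j\notin S}\big[p_{\lambda_1}(|h_j|)-z_jh_j\big].\end{aligned} \tag{2.3}$$

This expansion is standard. It is used for the global problem in [4], and a similar one for local minimality in [13]. All our theorems follow by evaluating it on an event of the form

$$E(u,\ell)=\{|\theta_j|>u\text{ for all }j\in S,\ \ |z_j|<\ell\text{ for all }j\notin S\}.$$

### 2.1. Local optimality of the oracle ridge estimator

Put $\delta_n=\lambda_2\|\beta_{10}\|/(C_1+\lambda_2)$, with $C_1$ as in (A2). The conditions of [4] are the following, where inequalities involving $n$ are required for large $n$.

(A1) The $\varepsilon_i$ are i.i.d. with mean $0$ and variance $\sigma^2$. For some $d\in[1,2]$ and $C,K>0$, we have $\Pr(|\varepsilon_i|>t)\le Ke^{-Ct^d}$ for all $t>0$.

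(A2) The eigenvalues of $\Sigma_{11}$ lie in a fixed interval $[C_1,C_2]$ with $C_1>0$.

(A3) $\displaystyle(\log n)^{I(d=1)}\Big[\frac{(\log k_n)^{1/d}}{\sqrt n(C_1+\lambda_2)(b_n-a\lambda_1)}+\frac{(\log p_n)^{1/d}}{\sqrt n\lambda_1}\Big]\to0$.

(A4) $M\delta_n<b_n-a\lambda_1$ for each fixed $M>0$.

(A5) $2\sqrt{C_2}\,\delta_n<\lambda_1$.

Here $\log k_n$ means $\log\max(k_n,2)$, and likewise for $p_n$. Without this convention, (A3) would not control the noise in $\theta$ when $k_n=1$.

We need only a weaker form of (A3–A5), which we state for general positive sequences $u$ and $\ell$:

$$\mathrm B(u,\ell):\qquad\frac{(\log k_n)^{1/d}}{\sqrt n(b_n-u)}+\frac{(\log p_n)^{1/d}}{\sqrt n\,\ell}\to0,\qquad2\delta_n<b_n-u,\qquad2\sqrt{C_2}\,\delta_n<\ell.$$

Conditions (A3–A5) imply $\mathrm B(a\lambda_1,\lambda_1)$. Indeed, (A4) with $M=2$ gives $2\delta_n<\|\beta_{10}\|$. Hence $\lambda_2<C_1$, and the factor $C_1+\lambda_2$ in (A3) can be dropped.

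The first lemma is known (it follows from [14, Theorem 3.1]). We give a direct proof.

**Lemma 2.1** *Assume (A1). For any $N=N_n\ge2$ deterministic vectors $w_1,\dots,w_N\in\mathbb R^n$ of norm at most one, $\max_m|w_m^T\varepsilon|=O_P((\log N)^{1/d})$.*

**Proof** Put $\eta=C/2$, $V=E(\varepsilon_1^2e^{\eta|\varepsilon_1|^d})<\infty$ and $D=V+1/\eta$. Let $t\ge1$ and $|v|\le\eta t^{d-1}$. For all $x\ge0$,

$$|v|x\le\eta x^d+v^2t^{2-d}/\eta.$$

Indeed, if $|v|x>\eta x^d$, then $x^{d-1}<|v|/\eta\le t^{d-1}$. This forces $x<t$, so $x=x^{d-1}x^{2-d}\le|v|t^{2-d}/\eta$.

Since $e^y\le1+y+y^2e^{|y|}$, it follows that

$$Ee^{v\varepsilon_1}\le1+Vv^2e^{v^2t^{2-d}/\eta}\le e^{Dv^2t^{2-d}}.$$

Take $s=t^{d-1}/(2D)\le\eta t^{d-1}$. For $\|w\|\le1$, independence and Markov's inequality give

$$\Pr(|w^T\varepsilon|\ge t)\le2e^{-st+Ds^2t^{2-d}}=2e^{-t^d/(4D)}.$$

Apply the union bound with $t$ a large multiple of $(\log N)^{1/d}$. □

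**Lemma 2.2** *Under (A1), (A2) and $\mathrm B(u,\ell)$, we have $\Pr(E(u,\ell))\to1$.*

**Proof** For a response $y\in\mathbb R^n$, let $g(y)=(\Sigma_{11}+\lambda_2\mathbf I)^{-1}\mathbf X_1^Ty/n$ be the ridge coefficient and $r(y)=y-\mathbf X_1g(y)$ the residual. Both are linear in $y$. We have $\theta_S=g(Y)$ and $z_j=X_j^Tr(Y)/n$, so we may treat noise and signal separately.

The normal equations $\mathbf X_1^Tr=n\lambda_2g$ give $(\mathbf X_1g)^Tr\ge0$. Therefore

$$\|\mathbf X_1g(y)\|^2+\|r(y)\|^2\le\|y\|^2.$$

Thus the linear functionals $g_j(y)$ and $X_j^Tr(y)/n$ have norms at most $(nC_1)^{-1/2}$ and $n^{-1/2}$. Lemma 2.1 controls them at $y=\varepsilon$.

At $y=\mathbf X_1\beta_{10}$, the error $e=\beta_{10}-g(y)=\lambda_2(\Sigma_{11}+\lambda_2\mathbf I)^{-1}\beta_{10}$ has norm at most $\delta_n$. The residual $r(y)=\mathbf X_1e$ then has norm at most $\sqrt{nC_2}\,\delta_n$. Adding the two parts,

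$$\max_{j\in S}|\theta_j-\beta_{0j}|\le\delta_n+O_P\Big(\frac{(\log k_n)^{1/d}}{\sqrt n}\Big),\qquad\max_{j\notin S}|z_j|\le\sqrt{C_2}\,\delta_n+O_P\Big(\frac{(\log p_n)^{1/d}}{\sqrt n}\Big). \tag{2.4}$$

By $\mathrm B(u,\ell)$, these bounds are at most $(\frac12+o_P(1))(b_n-u)$ and $(\frac12+o_P(1))\ell$. □

**Theorem 2.3** (The local theorem) *Under (A1–A5), $\theta$ is a strict local minimizer of $Q_n$ with probability tending to one. Conditions (A3–A5) may be weakened to $\mathrm B(a\lambda_1,\lambda_1)$.*

**Proof** By Lemma 2.2 we may work on $E(a\lambda_1,\lambda_1)$. Let $h\ne0$ be small. The first sum in (2.3) vanishes by (c). By (2.2), the $j$-th term of the second sum is at least $|h_j|(\lambda_1-|z_j|-|h_j|/(2a))$, which is positive unless $h_j=0$. The quadratic term is nonnegative, and by (A2) it is positive if $h$ vanishes outside $S$. □

### 2.2. Global optimality of the oracle ridge estimator

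Let $\rho$ be the smallest eigenvalue of $\Sigma$. The global theorem of [4] asserts that (A1–A5) and $\rho+\lambda_2>0$ make $\theta$ the global minimizer with probability tending to one. Section 3 shows that this is false. The thresholds $a\lambda_1$ and $\lambda_1$ must take account of the curvature of $L$. For $\mu>0$ define

$$u(\mu)=\max_{0\le t\le a\lambda_1}\Big\{t+\sqrt{2[P-p_{\lambda_1}(t)]/\mu}\Big\},\qquad\ell(\mu)=\lambda_1\min\{1,\sqrt{a\mu}\}.$$

The second quantity is the threshold level of the MCP at curvature $\mu$; see [9,15]. The first satisfies

$$a\lambda_1\le u(\mu)\le a\lambda_1+\sqrt{2P/\mu}\le\lambda_1\big(a+\sqrt{2a/\mu}\big). \tag{2.5}$$

**Theorem 2.4** (The corrected global theorem) *Let $\mu=\rho+\lambda_2>0$. Under (A1), (A2) and $\mathrm B(u(\mu),\ell(\mu))$, $\theta$ is the unique global minimizer of $Q_n$ with probability tending to one.*

**Proof** Work on $E(u(\mu),\ell(\mu))$. Bound the quadratic term in (2.3) below by $\sum_j\mu h_j^2/2$. It suffices to show that each coordinate with $h_j\ne0$ contributes a positive amount.

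For $j\in S$, put $t=|\theta_j+h_j|$. The contribution is

$$\mu h_j^2/2+p_{\lambda_1}(t)-P>0. \tag{2.6}$$

This is clear for $t>a\lambda_1$. For $t\le a\lambda_1$ it follows from $|h_j|>u(\mu)-t\ge\sqrt{2[P-p_{\lambda_1}(t)]/\mu}$.

For $j\notin S$, put $t=|h_j|$. As $|z_j|<\ell(\mu)$, we need only $\mu t/2+p_{\lambda_1}(t)/t\ge\ell(\mu)$. For $t\ge a\lambda_1$, (2.2) bounds the left side below by $\mu t/2+a\lambda_1^2/(2t)\ge\lambda_1\sqrt{a\mu}$. For $t\le a\lambda_1$, it gives the affine lower bound $\mu t/2+\lambda_1-t/(2a)$, whose endpoint values are $\lambda_1$ and $\lambda_1(1+a\mu)/2\ge\lambda_1\sqrt{a\mu}$. □

**Remark 2.5** The last step of the proof in [4] needs

$$\mu\big(\min_{j\in S}|\theta_j|-a\lambda_1\big)^2/2\ge P,\qquad\max_{j\notin S}|z_j|\le\lambda_1\min\{1,a\mu/2\}.$$

It appeals to (A3) and (A4), neither of which involves $\rho$. By (2.5) and the inequality $\ell(\mu)\ge\lambda_1\min\{1,a\mu/2\}$, our thresholds are no more demanding than those that argument needs.

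For the MCP, $P-p_{\lambda_1}(t)=(a\lambda_1-t)^2/(2a)$ on $[0,a\lambda_1]$. With $\kappa=\min\{1,\sqrt{a\mu}\}$, we get $u(\mu)=a\lambda_1/\kappa$ and $\ell(\mu)=\kappa\lambda_1$. So in the convex case $a\mu\ge1$, the statement of [4] holds unchanged. The same is true for the SCAD when $(a-1)\mu\ge1$, since there $P-p_{\lambda_1}(t)\le(a\lambda_1-t)^2/(2(a-1))$.

The hypotheses of Theorem 2.4 cannot hold when $\rho=0$, in particular when $p_n>n$. In that case we could replace an inactive column by a copy of an active one, preserving the hypotheses and destroying uniqueness. Some information about the inactive columns is therefore indispensable. A lower sparse eigenvalue is enough. Put

$$c=1+\lambda_2+\frac1a,\qquad s_n=c\Big(\frac{2\sigma^2+\lambda_2\|\beta_{10}\|^2}{\lambda_1^2}+2ak_n\Big).$$

Let $\rho_*\ge\rho$ be the minimum of $h^T\Sigma h$ over unit vectors with at most $s_n$ nonzero coordinates outside $S$. The next proof uses the coordinate rounding of [10] (see also [11, Theorem 4.1]), applied to a minorant of $Q_n$.

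**Theorem 2.6** *Let $\mu=\rho_*+\lambda_2>0$. Under (A1), (A2) and $\mathrm B(u(\mu),\lambda_1\sqrt{\mu/c})$, $\theta$ is the unique global minimizer of $Q_n$ with probability tending to one.*

**Proof** By Lemma 2.2 and the law of large numbers, we may work on $E(u(\mu),\lambda_1\sqrt{\mu/c})$ and assume $\|\varepsilon\|^2\le2n\sigma^2$.

The function $q(t)=\int_0^t(\lambda_1-cx)_+\,dx$ is at most $p_{\lambda_1}(t)$, and equals $\gamma=\lambda_1^2/(2c)$ for $t\ge\lambda_1/c$. Let $F$ be $Q_n$ with $q$ in place of $p_{\lambda_1}$ outside $S$. Then $F\le Q_n$ and

$$F(\theta)=Q_n(\theta)\le L(\beta_0)+k_nP\le\gamma s_n.$$

It suffices to rule out a point $\beta\ne\theta$ with $F(\beta)\le F(\theta)$.

As a function of a single $\beta_j$ with $j\notin S$, $F$ has second derivative $1+\lambda_2-c<0$ on $(0,\lambda_1/c)$ and on $(-\lambda_1/c,0)$. A coordinate lying in either interval can thus be moved to an endpoint with a strict decrease of $F$. Do this for each such coordinate in turn. We still have $\beta\ne\theta$ and $F(\beta)\le F(\theta)$. Every nonzero coordinate outside $S$ now costs $\gamma$, so there are at most $s_n$ of them.

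Hence $h=\beta-\theta$ satisfies $h^T(\Sigma+\lambda_2\mathbf I)h\ge\mu\|h\|^2$. Apply (2.3) to $F$, with $q$ in the last sum. A nonzero $h_j$ contributes a positive amount by (2.6) if $j\in S$. If $j\notin S$, it does so because

$$\mu h_j^2/2+\gamma\ge\lambda_1\sqrt{\mu/c}\,|h_j|>z_jh_j.$$

Thus $F(\beta)>F(\theta)$, a contradiction. □

**Remark 2.7** Suppose $\rho_*$ is bounded away from zero. By (2.5), Theorem 2.6 then applies under (A1–A3) whenever $\lambda_1=o(b_n)$ and $\lambda_2\|\beta_{10}\|=o(\lambda_1)$. For bounded coefficients, these conditions hold in the regime proposed in [4]. There $d=2$, $d_1,d_3>0$, $d_1+d_3<d_2<1$, and

$$k_n=O(n^{d_1}),\quad b_n\gtrsim n^{(d_2-1)/2},\quad\lambda_1\asymp n^{(d_3-1)/2},\quad\lambda_2=o(n^{(d_3-d_1-1)/2}),\quad\log p_n=o(n^{d_3}).$$

In this regime $k_n+s_n=O(n^{1-d_3})=o(n/\log p_n)$. The exponential range of $p_n$ is therefore recovered from a lower eigenvalue bound on sets of $o(n/\log p_n)$ columns. Gaussian designs with well-conditioned covariance satisfy such a bound with high probability [16].

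## 3. Counterexamples

In both examples, $p_n=3$, $S=\{1,2\}$, $\lambda_1=n^{-1/5}$, the errors are standard normal, and $\mu=\rho+\lambda_2$. All hypotheses of the global theorem of [4] hold, yet the probability that $\theta$ is a global minimizer tends to zero.

**Example 3.1** (Singular design, any penalty) Take $X_1\perp X_2$, $X_3=X_1$, $\beta_0=(1,1,0)^T$ and $\lambda_2=8a\lambda_1^2$. Then $C_1=C_2=1$, $\mu=\lambda_2>0$ and $\delta_n<\sqrt2\lambda_2=o(\lambda_1)$, so (A1–A5) hold. By (2.4), $\theta_1\to1$ in probability.

The vector $\beta=(\theta_1/2,\theta_2,\theta_1/2)^T$ has the same fitted values as $\theta$. Its nonconvex penalty is larger by at most $P$, and its ridge penalty is smaller by $\lambda_2\theta_1^2/4$. With probability tending to one,

$$Q_n(\beta)-Q_n(\theta)\le a\lambda_1^2(1-2\theta_1^2)<0.$$

Here $u(\mu)\le a\lambda_1+1/2$, and $\ell(\mu)=2\sqrt2\,a\lambda_1^2$ for large $n$. Thus $\mathrm B(u(\mu),8\ell(\mu))$ holds, and $\ell(\mu)$ cannot be replaced by $8\ell(\mu)$ in Theorem 2.4.

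**Example 3.2** (Fixed nonsingular Gram matrix) Suppose $p_\lambda(t)=\lambda^2p_1(t/\lambda)$, as for the SCAD and the MCP. Fix $0<\rho<\min\{1,1/a\}$. Let $X_1^TX_2/n=\rho-1$, with $X_3$ orthogonal to both columns. The smallest eigenvalue of $\Sigma$ is $\rho$, with eigenvector $v=(1,1,0)^T$. Let $\lambda_2\to0$, where $\lambda_2=0$ is allowed. Then

$$\frac{u(\mu)}{\lambda_1}\to u_*=\max_{0\le\tau\le a}\Big\{\tau+\sqrt{2[p_1(a)-p_1(\tau)]/\rho}\Big\}\ge\sqrt{a/\rho}>a.$$

Choose $b\in(a,u_*)$ and $\beta_0=b\lambda_1v$. Since $\delta_n=o(\lambda_1)$, conditions (A1–A5) hold, and (2.4) gives $\theta=\beta_0+o_P(\lambda_1)$. For a maximizing $\tau$, (2.3) yields

$$\lambda_1^{-2}\big[Q_n(\tau\lambda_1v)-Q_n(\theta)\big]\to\rho(b-\tau)^2-2[p_1(a)-p_1(\tau)]<0$$

in probability. For instance, $\rho=0.1$ and $b=4$ work both for the MCP with $a=3$ and for the SCAD with $a=3.7$.

Condition $\mathrm B(b'\lambda_1,\ell(\mu))$ holds for every $0<b'<b$, and $b$ can be arbitrarily close to $u_*$. Hence $u(\mu)$ cannot be multiplied by any constant smaller than one in Theorem 2.4.

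## 4. Discussion

The local theorem of [4] follows from the expansion (2.3) and the contraction property of ridge regression. It needs neither the factor $\log n$ in (A3) nor (A4) beyond $M=2$.

The global theorem needs stronger hypotheses than those printed in [4]. In Theorem 2.4 the signal threshold has the best possible constant, and the gradient threshold is optimal within a factor of eight. The latter conclusion comes from the ridge bias. We do not claim that the dependence on $\mu$ in the noise part of $\mathrm B(u(\mu),\ell(\mu))$ is necessary, or that the sparsity level $s_n$ in Theorem 2.6 is the smallest possible.

## References

[1] Jianqing FAN, Runze LI. *Variable selection via nonconcave penalized likelihood and its oracle properties.* J. Amer. Statist. Assoc., 2001, **96**(456): 1348–1360.

[2] Cunhui ZHANG. *Nearly unbiased variable selection under minimax concave penalty.* Ann. Statist., 2010, **38**(2): 894–942.

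[3] Hui ZOU, T. HASTIE. *Regularization and variable selection via the elastic net.* J. Roy. Statist. Soc. Ser. B, 2005, **67**(2): 301–320.

[4] Xiuli WANG, Mingqiu WANG. *Combination of nonconvex penalties and ridge regression for high-dimensional linear models.* J. Math. Res. Appl., 2014, **34**(6): 743–753.

[5] Y. KIM, H. CHOI, H. OH. *Smoothly clipped absolute deviation on high dimensions.* J. Amer. Statist. Assoc., 2008, **103**(484): 1665–1673.

[6] Jian HUANG, P. BREHENY, S. LEE, et al. *The Mnet method for variable selection.* Statist. Sinica, 2016, **26**(3): 903–923.

[7] Jian HUANG, Shuangge MA, Hongzhe LI, et al. *The sparse Laplacian shrinkage estimator for high-dimensional regression.* Ann. Statist., 2011, **39**(4): 2021–2046.

[8] Y. KIM, S. KWON. *Global optimality of nonconvex penalized estimators.* Biometrika, 2012, **99**(2): 315–325.

[9] Cunhui ZHANG, Tong ZHANG. *A general theory of concave regularization for high-dimensional sparse estimation problems.* Statist. Sci., 2012, **27**(4): 576–593.

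[10] E. SOUBIES, L. BLANC-FÉRAUD, G. AUBERT. *A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem.* SIAM J. Imaging Sci., 2015, **8**(3): 1607–1639.

[11] M. CARLSSON, D. GEROSA, C. OLSSON. *An unbiased approach to compressed sensing.* arXiv:1806.05283.

[12] Jian HUANG, Shuangge MA, Cunhui ZHANG. *Adaptive Lasso for sparse high-dimensional regression models.* Statist. Sinica, 2008, **18**(4): 1603–1618.

[13] W. SHIN, S. PARK. *Sparse regression distilled from a single robust fit.* arXiv:2609.23937.

[14] A. K. KUCHIBHOTLA, A. CHAKRABORTTY. *Moving beyond sub-Gaussianity in high dimensional statistics: applications in covariance estimation and linear regression.* arXiv:1804.02605.

[15] Zheng PAN, Changshui ZHANG. *Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression.* arXiv:1306.3343.

[16] G. RASKUTTI, M. J. WAINWRIGHT, Bin YU. *Restricted eigenvalue properties for correlated Gaussian designs.* J. Mach. Learn. Res., 2010, **11**: 2241–2259.
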